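# Causal Inference with Clustered Interference When Individuals Select Treatment on Hidden Traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for observational studies with clustered interference usually assume that measured covariates explain why individuals choose treatment. This paper determines the cost of dropping that assumption at the individual level, for policies that shift the intercept of a random effects model for treatment. The cluster random intercept is assumed to be Normal and exogenous. Individuals have independent hidden traits, whose densities obey a lower bound, and these traits may be related in any way to the bounded potential outcomes of the whole cluster. Individuals may also influence one another's choices through an unknown rule that is common to the clusters, monotone, and insensitive to preferences beyond a fixed strength. An estimator is proposed that uses only the cluster outcomes and the ranks of the clusters by treatment coverage. It requires no propensity score model, individual covariates, or observed instrument. If no individual can move the distribution function of coverage by more than $\rho$, its error from $M$ clusters is $O\{M^{-1/2}+1/\log(e/\rho)\}$. For a nonzero shift, its worst-case asymptotic bias tends to zero if and only if $\rho$ does. If the $n$ members of a cluster are interchangeable, the error is $O(M^{-1/2}+n^{-1/2})$. Both rates are minimax optimal for a nonzero shift, the first whenever $\rho$ exceeds a constant multiple of $1/n$. The proofs connect causal identification to sharp threshold inequalities for monotone functions.

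## 1. Introduction

A public health official would like to know how much disease would be prevented by raising vaccine coverage. Two features of observational data stand in the way. One person's vaccination may protect others, and people who seek vaccination differ from those who do not. Barkley et al. (2020) addressed the first problem under clustered interference. They noted that treatment choices within a cluster are correlated, and proposed policies that retain this correlation by changing only the intercept of a mixed effects logistic model. For the second problem they assumed no unmeasured confounding.

The same assumption underlies the methods of Tchetgen Tchetgen and VanderWeele (2012), Papadogeorgou, Mealli, and Zigler (2019), Park and Kang (2022), and Lee, Zeng, and Hudgens (2025). The usual alternatives are a sensitivity analysis (VanderWeele, Tchetgen Tchetgen, and Halloran, 2014) or an observed instrument, typically a randomized encouragement (Kang and Keele, 2018; Imai, Jiang, and Malani, 2021; DiTraglia et al., 2023).

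The starting point here is that the model of Barkley et al. already contains an encouragement experiment. Its random intercept encourages some clusters more than others, and its policy adds a constant to the encouragement. Using variation in treatment rates between groups to avoid individual-level confounding is a familiar idea, for example in ecologic analyses (Wen and Kramer, 1999) and preference-based instruments (Brookhart et al., 2006). The difficulty is that the encouragement is seen only through the cluster's coverage, which is produced by the same hidden traits that cause the confounding. If individuals imitate one another, a few choices can tip an entire cluster (Granovetter, 1978), and coverage is no longer an average of independent choices.

In this paper the difficulty is resolved for a nonparametric class of monotone selection rules, given an exogenous intercept and independent individual traits. Ranking clusters by coverage recovers the policy effect in the limit, for all bounded outcomes, exactly when the power of every single individual over coverage tends to zero. The optimal error rates are also determined. The main tool is the theory of influences (Kahn, Kalai, and Linial, 1988; Bourgain et al., 1992; Talagrand, 1994; Friedgut and Kalai, 1996). The closest mathematical precedent is the theorem of Kalai (2004) that monotone voting rules aggregate information exactly when individual voting power vanishes.

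Section 2 gives the assumptions and Section 3 the estimands. Identification is studied in Section 4. The estimator and its optimality are presented in Section 5, followed by examples in Section 6 and a discussion in Section 7. Proofs are in Appendices A–C.

## 2. Counterfactuals and Treatment Selection

Consider a super-population of clusters of size $n$. If cluster size or measured cluster-level covariates vary, all statements apply within their strata. For $a\in\{0,1\}^n$, write $|a|=\sum_j a_j$. Let $Y_j(a)\in[0,1]$ be the potential outcome of individual $j$, and let $\overline Y(a)=n^{-1}\sum_jY_j(a)$. Interference within a cluster is unrestricted.

Individual $j$ has a hidden *resistance* to treatment $U_j$. When the cluster receives encouragement $t\in\mathbb R$, that individual has *inclination* $x_j=t-U_j$. An unknown measurable *selection rule* $\Gamma:\mathbb R^n\to\{0,1\}^n$ converts inclinations to treatments:
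$$
A(t)=\Gamma(t-U_1,\dots,t-U_n),\qquad S(t)=|A(t)|.
$$
The encouragement actually received is an unobserved random intercept $b$. The observed variables are $A=A(b)$ and $Y_j=Y_j(A)$. Write $S=|A|$ and $\overline Y=\overline Y(A)$.

The following conditions are used, for fixed constants $\kappa>0$ and $K>0$.

**(C1) Exogenous intercept.** $b$ is standard Normal and independent of $U=(U_1,\dots,U_n)$ and the potential outcomes jointly.

**(C2) No defiers.** Each $A_j(t)$ is nondecreasing in $t$.

**(C3) Independent resistances.** The $U_j$ are independent, with densities $f_j(u)\ge\kappa\exp(-u^2/5)$.

**(C4) Monotone, saturating selection.** The total $|\Gamma(x)|$ is nondecreasing in each $x_j$, and is unchanged when each $x_j$ is truncated to $[-K,K]$.

Nothing is assumed about the relation between $U$ and the potential outcomes. For example, people may choose vaccination knowing their own risk and the risk they pose to their relatives. Saturation means that a person who is already determined to accept or refuse treatment has no further effect on coverage by becoming more determined.

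## 3. Estimands

The policy indexed by $\delta$ raises every cluster's encouragement by $\delta$ standard deviations. Its mean outcome and its coverage are
$$
\mu_\delta=\mathbb E\,\overline Y\{A(b+\delta)\},\qquad \alpha_\delta=\mathbb E\,S(b+\delta)/n .
$$
Under the policy, individuals continue to select treatment and to respond to one another. Thus $\mu_\delta$ is a cluster-level counterpart of the policy-relevant parameters of Heckman and Vytlacil (2001). When a unique $\delta$ satisfies $\alpha_\delta=\alpha$, write $\mu(\alpha)=\mu_\delta$. An overall effect is a contrast $\mu(\alpha)-\mu(\alpha')$.

### 3.1 Other cluster summaries

The upper bounds below hold when $\overline Y(a)$ is replaced by any summary with values in $[0,1]$, such as the average outcome among the untreated. Contrasts of that average reflect both spillover and changes in who remains untreated.

### 3.2 Relation to earlier estimands

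The mixed effects logistic model with parameters $(\beta_0,\beta_1,\sigma)$, $\sigma>0$, corresponds to
$$
\Gamma_j(x)=I(x_j\ge0),\qquad U_j=(\varepsilon_j-\beta_0-\beta_1L_j)/\sigma, \tag{1}
$$
where the $L_j$ are covariates and the $\varepsilon_j$ are independent logistic errors. The assumptions of Barkley et al. can be represented by taking both $b$ and the $\varepsilon_j$ independent of the covariates and potential outcomes. Condition (C1) keeps this requirement for $b$ alone.

Under their assumptions, $\mu_\delta=\mathbb E\sum_a\overline Y(a)\Pr_\alpha(a\mid L)$, where $\Pr_\alpha$ is their counterfactual propensity score with intercept $\beta_0+\sigma\delta$. Their estimand first averages this score over $L$, and it coincides with $\mu_\delta$ when $\beta_1=0$.

Once confounding is allowed, it matters that individuals keep their own resistances under the policy. Consider instead the type B estimand, which assigns treatment by independent coin tosses:
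$$
\mu_B(\alpha)=\sum_a\mathbb E\,\overline Y(a)\,\alpha^{|a|}(1-\alpha)^{n-|a|}.
$$

**Proposition 1.** *For any model satisfying (C1)–(C4), there are two such models with the same observed data distribution as the first whose values of $\mu_B(\alpha)$ differ by at least $1-(n+1)\max(\alpha,1-\alpha)^n$.*

Indeed, by (C2) the path $\{A(t):t\in\mathbb R\}$ contains at most $n+1$ vectors. The potential outcomes off this path can all be set to 0, or all to 1, without changing the data. For $0<\alpha<1$, the data therefore say almost nothing about $\mu_B(\alpha)$ in large clusters.

## 4. Identifiability

### 4.1 A rank formula

Let $\Phi$ and $\phi$ be the standard Normal distribution function and density. Put
$$
v_s=\Pr(S<s),\quad s=0,\dots,n+1,\qquad R_\delta(u)=\Phi\{\Phi^{-1}(u)-\delta\}.
$$
If coverage were determined by $b$ alone, the clusters with $S=s$ would be those with $\Phi(b)$ between $v_s$ and $v_{s+1}$. The policy would change their proportion to $R_\delta(v_{s+1})-R_\delta(v_s)$. This suggests the identifiable quantity
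$$
\mu^*_\delta=\sum_{s=0}^n\mathbb E(\overline Y\mid S=s)\{R_\delta(v_{s+1})-R_\delta(v_s)\}, \tag{2}
$$
in which levels of probability zero are omitted.

In fact coverage also depends on $U$. Define
$$
V_s=\Pr(S<s\mid U),\qquad \Delta^2=\max_s\frac{\operatorname{Var}(V_s)}{v_s(1-v_s)},
$$
with $0/0=0$. Thus $\Delta^2$ is the largest proportion of the variance of an indicator $I(S<s)$ that is explained by all the hidden traits together. Let $J_\delta=\sqrt\pi\,|\delta|\exp(\delta^2/2)$.

**Theorem 1.** *Under (C1) and (C2),*
$$
|\mu_\delta-\mu_\delta^*|\le3J_\delta\Delta .
$$
*Conversely, for each $s$, the outcome $\overline Y(a)=I(|a|<s)$ gives $|\mu_\delta-\mu^*_\delta|\ge|\delta|e^{-\delta^2}\operatorname{Var}(V_s)$.*

### 4.2 Individual power

The quantity $\Delta$ concerns the joint effect of all $n$ traits. The next result reduces it to a property of one individual at a time.

Let $S^{j+}$ and $S^{j-}$ be the numbers treated when $x_j$ is set to $K$ and to $-K$, respectively, while $x_k=b-U_k$ for $k\ne j$. Define
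$$
\rho_{js}=\Pr(S^{j+}\ge s)-\Pr(S^{j-}\ge s),\qquad \rho=\max_{j,s}\rho_{js}.
$$
The *maximal power* $\rho$ is the most that the distribution function of coverage can be moved by turning one determined refuser into a determined acceptor.

**Theorem 2.** *Assume (C1)–(C4). There are constants $C_0\ge1$ and $C$, depending only on $K$ and $\kappa$, such that the following hold.*

*(a) $\Delta\le C/\log(e/\rho)$, and $\max_s\operatorname{Var}(V_s)\ge\rho^3/(64C_0)$.*

*(b) If the $U_j$ are identically distributed and $|\Gamma(x)|$ is invariant under a transitive group of permutations, then $\rho\le C_0/n$.*

*(c) Suppose the individuals are partitioned into groups, each of size at least $n_0$. If within each group the $U_j$ are identically distributed and $|\Gamma(x)|$ is symmetric, then $\Delta\le C_0/\sqrt{n_0+1}$.*

Theorems 1 and 2(a) together give a necessary and sufficient condition for the rank formula to be valid in the limit.

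**Corollary 1.** *Fix $\delta\ne0$. For each selection rule and distribution of $U$ satisfying (C2)–(C4),*
$$
c\rho^3\ \le\ \sup|\mu_\delta-\mu^*_\delta|\ \le\ \frac{C}{\log(e/\rho)},
$$
*where the supremum is over all potential outcomes satisfying (C1), and $c,C>0$ depend only on $\delta,K,\kappa$. Along any sequence of such selection models, the supremum tends to zero if and only if $\rho\to0$.*

The error is smaller when the outcome at a given coverage varies little with $U$. By (C2), $A(t)$ is the same vector for all $t$ with $S(t)=s$. Let $y_s(U)$ be $\mathbb E\{\overline Y(a)\mid U\}$ evaluated at that vector.

**Proposition 2.** *Assume (C1) and (C2). Let $m_0,\dots,m_n$ be constants, and put*
$$
B=\sum_{s=1}^n|m_s-m_{s-1}|,\qquad \tau^2=\mathbb E\max_s\{y_s(U)-m_s\}^2,
$$
*where the maximum is over the levels attained by $S(\cdot)$. For each $\epsilon\in(0,1)$,*
$$
|\mu_\delta-\mu^*_\delta|\le6J_\delta\tau\Delta+C_{\delta,\epsilon}B\Delta^{2-2\epsilon}.
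$$

## 5. Inference

Suppose $M$ independent clusters are observed. Let $\hat v_s=M^{-1}\sum_iI(S_i<s)$. The sample version of (2) is the inverse probability-weighted estimator
$$
\hat\mu_\delta=\frac1M\sum_{i=1}^M\overline Y_i\,
\frac{R_\delta(\hat v_{S_i+1})-R_\delta(\hat v_{S_i})}{\hat v_{S_i+1}-\hat v_{S_i}} . \tag{3}
$$
It is a weighted average of the cluster outcomes, computed by sorting the clusters by coverage.

Let $\hat\alpha_\delta$ be (3) with $S_i/n$ in place of $\overline Y_i$. To target a coverage $\alpha$, fix $d>0$, let $\hat\delta$ minimize $|\hat\alpha_\delta-\alpha|$ over $[-d,d]$, and put $\hat\mu(\alpha)=\hat\mu_{\hat\delta}$.

**Theorem 3.** *Under (C1) and (C2), there is a constant $C_d$ depending only on $d$ such that, for all $M$ and $n$,*
$$
\mathbb E\sup_{|\delta|\le d}|\hat\mu_\delta-\mu_\delta|\le C_d(M^{-1/2}+\Delta).
$$
*If also $\alpha_{-d}\le\alpha\le\alpha_d$ and $\partial\alpha_\delta/\partial\delta\ge\eta>0$ on $[-d,d]$, then*
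$$
\mathbb E|\hat\mu(\alpha)-\mu(\alpha)|\le C_d(1+\eta^{-1})(M^{-1/2}+\Delta).
$$

The next theorem shows that no estimator improves on the resulting rates, even if it uses every individual's treatment and outcome. For a class $\mathcal P$ of models, define
$$
\mathcal R(\mathcal P)=\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E|\tilde\mu-\mu_\delta| ,
$$
where the infimum is over all estimators. Let $\mathcal P_n(\rho_0)$ contain the models satisfying (C1)–(C4) with $\rho\le\rho_0$. Let $\mathcal P_n^{\rm sym}$ contain those satisfying (C1)–(C4) with identically distributed $U_j$ and symmetric $|\Gamma(x)|$.

**Theorem 4.** *Fix $\delta\ne0$, $K>0$, and $0<\kappa\le0.07$. Up to constant factors depending only on these three numbers,*
$$
\mathcal R\{\mathcal P_n(\rho_0)\}\asymp\frac1{\sqrt M}+\frac1{\log(e/\rho_0)}
\qquad\text{for }4C_0/n\le\rho_0\le1,
$$
*and*
$$
\mathcal R(\mathcal P^{\rm sym}_n)\asymp\frac1{\sqrt M}+\frac1{\sqrt n}.
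$$
*The estimator (3) attains both rates. The second lower bound holds even when treatment is known to follow model (1) with $\beta_0=\beta_1=0$ and $\sigma=1$.*

The restriction on $\kappa$ only ensures that the standard logistic density satisfies (C3).

## 6. Examples

**Separate decisions.** Model (1) satisfies (C2) and (C4). Suppose the $L_j$ are independent and identically distributed within a stratum, and independent of the errors. Then (C3) holds for some $\kappa$, and Theorem 2(c) applies with $n_0=n$. The $L_j$ need not be measured.

**Imitation on a network.** Let $\Gamma(x)$ be the smallest solution of
$$
a_j=I\{x_j+g_j(a_{-j})\ge0\},\qquad j=1,\dots,n,
$$
where each $g_j$ is nondecreasing with values in $(-K,K)\cup\{-\infty,\infty\}$. The solution is obtained by iterating from $a=0$, which shows that (C2) and (C4) hold. Multiple equilibria and cascades through the whole cluster are allowed. Neither the network nor the $g_j$ need be known.

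**Free riding.** Order the inclinations as $x_{[1]}\ge\dots\ge x_{[n]}$, breaking ties by index. Treat the first $S$ individuals, where $S$ is the largest $s$ with $x_{[s]}\ge g(s)$, or zero if there is none. Here $g$ is any function with values in $(-K,K)$. An increasing $g$ describes free riding, and a decreasing $g$ describes conformity. Conditions (C2) and (C4) hold, and $|\Gamma(x)|$ is symmetric.

**Smooth interference.** In the preceding example, suppose (C1) and (C3) hold and the $U_j$ have a common distribution function $F$. Suppose also that
$$
\mathbb E\{Y_j(a)\mid U\}=y(a_j,|a|/n,U_j),
$$
with $y$ uniformly Lipschitz in its second argument. Take $m_s=\mathbb E\,y[I\{F(U_1)\le s/n\},s/n,U_1]$, so that $B=O(1)$. The $s$ least resistant individuals differ from the set $\{j:F(U_j)\le s/n\}$ in $|s-\sum_jI\{F(U_j)\le s/n\}|$ members. Hoeffding's inequality and a union bound over $s$ therefore give $\tau=O\{(\log n/n)^{1/2}\}$. By Proposition 2, the error of the rank formula is $O(n^{-1+\epsilon})$ for every $\epsilon>0$, however strongly $U_j$ affects the outcome.

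## 7. Discussion

Barkley et al. retained within-cluster correlation to make their policies more realistic. The results here give a second reason to study intercept shifts. Under (C1)–(C4), their effects can be learned without measuring individual-level confounders or modeling peer influence, provided individual power is small. Under the same conditions the type B estimand cannot be learned.

Condition (C1) is substantive and cannot be verified from these data. Hidden factors shared by a cluster, such as sanitation, may affect both uptake and risk. Such factors can be included in $U$, since the proofs of Theorems 1 and 3 use only that $A(t)$ is a monotone path determined by $U$. Theorem 2 then no longer applies, and $\Delta^2$ becomes a sensitivity parameter. The same is true when the selection rule varies between clusters in an unobserved way.

Saturation cannot simply be removed from Theorem 2(a). Take logistic resistances and $n/2$ disjoint pairs. Treat everyone if both members of some pair have inclination at least $(\log n)/2$, and treat no one otherwise. Each individual's power tends to zero, even if inclinations may be set to $\pm\infty$. Yet the encouragement at which the cluster switches has limiting survival function $\exp(-e^{2t}/2)$, so $\Delta$ does not tend to zero.

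Finally, the results concern rates, and the constants have not been optimized. The bounds are suited to large clusters and will usually be uninformative for small households. The logarithmic rate is slow, but Theorem 4 shows that it is unavoidable over the full class. Estimation with continuous cluster-level covariates would require conditional ranks and is not treated here.

## Appendix A. Error of the rank formula and its estimator

Write $R=R_\delta$ and $r(u)=r_\delta(u)=R'(u)=\exp\{\delta\Phi^{-1}(u)-\delta^2/2\}$. Comparing the Normal probabilities of a square and its inscribed disc gives $\{2\Phi(t)-1\}^2\ge1-e^{-t^2/2}$. Equivalently,
$$
\Phi(t)\Phi(-t)\le e^{-t^2/2}/4. \tag{A.1}
$$
The substitution $z=\Phi(t)$ then yields
$$
\int_0^1\sqrt{z(1-z)}\,|r'(z)|\,dz\le\frac{|\delta|}2\int e^{-t^2/4+\delta t-\delta^2/2}\,dt=J_\delta . \tag{A.2}
$$

### A.1. Proof of Theorem 1

Let $T_s=\inf\{t:S(t)\ge s\}\in[-\infty,\infty]$. By (C1) and (C2),
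$$
V_s=\Phi(T_s),\qquad \Pr\{S(b+\delta)<s\mid U\}=R(V_s).
$$
Levels with $v_s=v_{s+1}$ have $V_s=V_{s+1}$ almost surely and are omitted. For a function $k$ on $[0,1]$, define
$$
d_s(k)=k(V_{s+1})-k(V_s)-\frac{k(v_{s+1})-k(v_s)}{v_{s+1}-v_s}(V_{s+1}-V_s),\qquad D(k)=\sum_s|d_s(k)|.
$$
Each $d_s$ is linear in $k$ and vanishes for affine $k$. It also vanishes when level $s$ is not attained. Conditioning on $U$ and using (C1) gives
$$
\mu_\delta-\mu^*_\delta=\mathbb E\sum_sy_s(U)\,d_s(R). \tag{A.3}
$$

First consider $k_z(u)=(u-z)_+$, where $l=v_s<z<v_{s+1}=h$. Write $X=V_s$, $X'=V_{s+1}$, and $p=(h-z)/(h-l)$. The ratio in the definition of $d_{s'}(k_z)$ is 0 for $s'<s$, is $p$ for $s'=s$, and is 1 for $s'>s$.

The levels below $s$ therefore contribute $(X-z)_+$ to $D(k_z)$, and those above contribute $(z-X')_+$. Since $z=pl+(1-p)h$,
$$
d_s(k_z)=(z-X')_+-(X-z)_++p(X-l)+(1-p)(X'-h).
$$
Hence
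$$
D(k_z)\le\{2(X-z)_++p|X-l|\}+\{2(z-X')_++(1-p)|X'-h|\}.
$$
For $u\le1$, we have $(u-z)_+\le|u-l|(1-z)/(1-l)$. Applying this with $u=X$ and $u=h$ bounds the first brace by $3|X-l|(1-z)/(1-l)$. The $L^2$ norm of that bound is at most
$$
3\Delta(1-z)\sqrt{l/(1-l)}\le3\Delta\sqrt{z(1-z)}.
$$
Reflection about $1/2$ gives the same bound for the second brace. Thus $\|D(k_z)\|_2\le6\Delta\sqrt{z(1-z)}$ for all but finitely many $z$.

For $\delta>0$, we have $R(u)=\int_0^1(u-z)_+r'(z)\,dz$. For $\delta<0$, we have $R(u)=1+\int_0^1(z-u)_+r'(z)\,dz$, and $(z-u)_+$ differs from $k_z(u)$ by an affine function. The case $\delta=0$ is trivial. Minkowski's inequality and (A.2) give
$$
\|D(R)\|_2\le6J_\delta\Delta. \tag{A.4}
$$
Because $\mathbb E\sum_sd_s(R)=0$, the function $y_s$ in (A.3) may be replaced by $y_s-1/2$. This proves the upper bound.

For $\overline Y(a)=I(|a|<s)$, the difference $\mu_\delta-\mu^*_\delta$ equals
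$$
e_s=\mathbb E R(V_s)-R(v_s).
$$
The second derivative of $R$ has constant sign, and
$$
|R''\{\Phi(t)\}|=\sqrt{2\pi}\,|\delta|e^{t^2/2+\delta t-\delta^2/2}\ge2|\delta|e^{-\delta^2}.
$$
Taylor's theorem about $v_s=\mathbb EV_s$ gives the lower bound. ∎

### A.2. Proof of Proposition 2

Write $y_s=(y_s-m_s)+m_s$ in (A.3). By (A.4) and the Cauchy–Schwarz inequality, the first part contributes at most $6J_\delta\tau\Delta$. Since $\mathbb E\,d_s(R)=e_{s+1}-e_s$ and $e_0=e_{n+1}=0$, summation by parts bounds the second part by $B\max_s|e_s|$.

Fix $s$ with $0<v_s<1$ and drop the subscript. Let
$$
q(z)=\frac{\mathbb E(V-z)_+-(v-z)_+}{z(1-z)} .
$$
The numerator is nonnegative. It is at most $v(1-z)$ for $z\ge v$ and at most $z(1-v)$ for $z\le v$. Thus $0\le q\le1$.

The function $u\log u+(1-u)\log(1-u)$ has second derivative $1/\{u(1-u)\}$. Taylor's formula and the inequality $\log x\le x-1$ therefore give
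$$
\int_0^1q=\mathbb E\Big\{V\log\frac Vv+(1-V)\log\frac{1-V}{1-v}\Big\}\le\frac{\operatorname{Var}(V)}{v(1-v)}\le\Delta^2 .
$$
Likewise $e_s=\int_0^1q(z)z(1-z)r'(z)\,dz$. By (A.1), $z(1-z)|r'(z)|\le|\delta|r(z)$. Hölder's inequality now gives
$$
|e_s|\le|\delta|\,\|r\|_{1/\epsilon}\,\Delta^{2-2\epsilon},
$$
and all moments of $r$ are finite. ∎

### A.3. Proof of Theorem 3

Let $\xi_i$ be independent uniform variables, independent of the data, and put $Z_i=v_{S_i}+\xi_i(v_{S_i+1}-v_{S_i})$. Then $Z_i$ is uniform and $\mathbb E\{\overline Y_ir_\delta(Z_i)\}=\mu^*_\delta$.

Sorting the clusters by $Z_i$ sorts them by coverage, with ties broken at random. Let $\overline Y_{[i]}$ be the outcome belonging to the order statistic $Z_{(i)}$, and define
$$
\tilde\mu_\delta=\sum_i\overline Y_{[i]}\int_{(i-1)/M}^{i/M}r_\delta(u)\,du .
$$
The estimator (3) is the conditional mean of $\tilde\mu_\delta$ given the data. By Jensen's inequality, it suffices to bound the error of $\tilde\mu_\delta$.

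Let $G_M$ be the empirical distribution function of the $Z_i$, and let
$$
H(\delta)=M^{-1}\sum_i(\overline Y_i-\tfrac12)r_\delta(Z_i)-(\mu^*_\delta-\tfrac12).
$$
Then
$$
\begin{aligned}
|\tilde\mu_\delta-\mu^*_\delta|
&\le|H(\delta)|+\frac12\sum_i\int_{(i-1)/M}^{i/M}|r_\delta(u)-r_\delta(Z_{(i)})|\,du\\
&=|H(\delta)|+\frac12\int_0^1|G_M(z)-z|\,|r_\delta'(z)|\,dz .
\end{aligned}
$$
The equality is the usual formula for a one-dimensional transport distance (see Bobkov and Ledoux, 2019). It follows from Fubini's theorem because $r_\delta$ is monotone.

We have $\mathbb E|G_M(z)-z|\le\{z(1-z)/M\}^{1/2}$. With $z=\Phi(t)$, we also have $\sup_{|\delta|\le d}|r'_\delta(z)|\le d\,e^{d|t|}/\phi(t)$. By (A.1), the supremum of the integral term has expectation $O(M^{-1/2})$.

Next,
$$
\sup_{|\delta|\le d}|H(\delta)|\le|H(0)|+\int_{-d}^d|H'(\delta)|\,d\delta .
$$
Both $H(0)$ and $H'(\delta)$ are centered averages of $M$ independent terms whose second moments are bounded in terms of $d$. This supremum therefore also has expectation $O(M^{-1/2})$. Theorem 1 completes the first claim.

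The first claim also applies to $\hat\alpha_\delta$. If $\alpha_{\delta_0}=\alpha$, the definition of $\hat\delta$ gives
$$
\eta|\hat\delta-\delta_0|\le|\alpha_{\hat\delta}-\alpha|\le2\sup_{|\delta|\le d}|\hat\alpha_\delta-\alpha_\delta| .
$$
Finally, $|\mu_\delta-\mu_{\delta_0}|$ is at most the total variation distance between $N(\delta,1)$ and $N(\delta_0,1)$, which is at most $|\delta-\delta_0|/2$. The second claim follows. ∎

## Appendix B. Bounding the effect of the hidden traits

### B.1. Three lemmas

Let $F_j$ be the distribution function of $U_j$. By (C3), it is continuous and strictly increasing, and the $W_j=F_j(U_j)$ are independent uniform variables.

Fix $s$ and write $V=V_s$ and $v=v_s$. Put $\theta(t)=\arcsin\sqrt{\Phi(t)}$, and regard $\Theta=\theta(T_s)\in[0,\pi/2]$ as a function of $W$. Thus $V=\sin^2\Theta$.

The lower bound for Mills' ratio shows that
$$
\theta'(t)=\frac{\phi(t)}{2\sqrt{\Phi(t)\Phi(-t)}}
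$$
is at most a constant times $(1+|t|)^{1/2}e^{-t^2/4}$. By (C3), there is therefore a constant $C_0\ge1$, depending only on $K$ and $\kappa$, such that
$$
\theta'(t)\le C_0f_j(t+y)\qquad\text{for all }t,\ j,\text{ and }|y|\le K. \tag{B.1}
$$

**Lemma 1.** *If $W'_j\le W_j+\epsilon$ for every $j$, where $\epsilon\ge0$, then $\Theta(W')\le\Theta(W)+C_0\epsilon$.*

*Proof.* Assume $\Theta(W)+C_0\epsilon<\pi/2$, since otherwise there is nothing to prove. Take $t>T_s(W)$ with $\theta(t)+C_0\epsilon<\pi/2$, and define $t'$ by $\theta(t')=\theta(t)+C_0\epsilon$.

We show that, after truncation to $[-K,K]$, each $t'-U_j'$ is at least $t-U_j$. This is immediate if $U_j\ge t+K$. Otherwise put $y=\max(U_j-t,-K)$, so that the truncation of $t-U_j$ is $-y$. By (B.1),
$$
F_j(t'+y)\ge F_j(t+y)+\epsilon\ge W_j+\epsilon\ge W_j' .
$$
Thus $t'-U_j'\ge-y$, as required. Condition (C4) now gives $T_s(W')\le t'$. Let $t$ decrease to $T_s(W)$. ∎

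Consequently $\Theta$ extends to a nondecreasing Lipschitz function on $[0,1]^n$. By Rademacher's theorem, almost everywhere,
$$
\partial_j\Theta\ge0,\qquad \sum_j\partial_j\Theta\le C_0,\qquad \sum_j\partial_jV\le2C_0\sqrt{V(1-V)}\le C_0. \tag{B.2}
$$

For a nondecreasing Lipschitz function $g$ on $[0,1]^n$, define
$$
I_j(g)=\mathbb E\,\partial_jg=\mathbb E\{g|_{W_j=1}-g|_{W_j=0}\}.
$$
Saturation and dominated convergence give $I_j(V)=\rho_{js}$. For $0\le u\le u'\le\pi/2$,
$$
\sin^2u'-\sin^2u\ge\sin^2(u'-u)\ge(2/\pi)^2(u'-u)^2.
$$
Jensen's inequality therefore gives
$$
I_j(\Theta)\le(\pi/2)\sqrt\rho. \tag{B.3}
$$

The next lemma combines Talagrand's inequality with the binary encoding of Bourgain et al. (1992).

**Lemma 2.** *There is an absolute constant $C_1$ such that, if $g:[0,1]^n\to[0,1]$ is nondecreasing and Lipschitz with $\max_jI_j(g)\le\iota\le1$, then*
$$
\operatorname{Var}(g)\le\frac{C_1}{\log(e/\iota)}\sum_jI_j(g).
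$$

*Proof.* Talagrand (1994) proved that a real function $g$ of independent fair bits satisfies
$$
\operatorname{Var}(g)\le C\sum_i\frac{\|D_ig\|_2^2}{1+\log(\|D_ig\|_2/\|D_ig\|_1)},
$$
where $D_ig$ is the change caused by flipping bit $i$ and $C$ is absolute. See also inequality (1) of Cordero-Erausquin and Ledoux (2012).

Put $a=\|D_ig\|_1$. Since $|D_ig|\le1$, we have $a\le\|D_ig\|_2\le\sqrt a$. The function $x^2/\{1+\log(x/a)\}$ increases for $x\ge a$, so the $i$th summand is at most $2a/\log(e/a)$.

Now round each $W_j$ down to its first $q$ binary digits. Let $I_j^{(q)}$ be the mean of $g|_{W_j=1}-g|_{W_j=0}$ over the resulting grid. Flipping digit $k$ of coordinate $j$ pairs grid points that are $2^{q-k}$ steps apart. Each step is covered by at most $2^{q-k}$ pairs. By monotonicity, this digit has $a\le2^{1-k}I_j^{(q)}$.

Summing over the digits bounds the variance on the grid by
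$$
4C\sum_j\frac{I_j^{(q)}}{\log(e/I_j^{(q)})}.
$$
Let $q\to\infty$ and use the continuity of $g$. ∎

**Lemma 3.** *If $g$ is a symmetric, nondecreasing, Lipschitz function of $k$ independent uniform variables, then*
$$
\operatorname{Var}(g)\le\frac{\mathbb E(\sum_j\partial_jg)^2}{4(k+1)} .
$$

*Proof.* The spacings $(X_0,\dots,X_k)$ of the $k$ variables are uniform on the simplex. The spectral gap of the Wright–Fisher diffusion (Shimakura, 1977; Stannat, 2000) gives, for Lipschitz $G$,
$$
\operatorname{Var}\{G(X)\}\le\frac1{k+1}\,\mathbb E\Big\{\sum_iX_i(\partial_iG)^2-\Big(\sum_iX_i\partial_iG\Big)^2\Big\}.
$$
Take $G(X)=g(X_0,X_0+X_1,\dots,X_0+\dots+X_{k-1})$, which by symmetry has the same distribution as $g$. Each $\partial_iG$ lies between 0 and $\sum_j\partial_jg$. The expression in braces is the variance of these values under the weights $X_i$. It is therefore at most $(\sum_j\partial_jg)^2/4$. ∎

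### B.2. Proof of Theorem 2

*Part (a).* If $\rho=0$, then $V$ is constant. Otherwise put
$$
\ell=\log(e/\rho),\qquad \lambda=C_2/\ell,\qquad C_2=\max(\pi,8C_0C_1).
$$
For $u\in\mathbb R$, let $g=\min\{1,(\Theta-u)_+/\lambda\}$. Since $\rho^{1/4}\ell<2$, (B.3) gives $I_j(g)\le\rho^{1/4}$. By (B.2),
$$
\sum_jI_j(g)\le(C_0/\lambda)\Pr(u<\Theta<u+\lambda).
$$
Apply Lemma 2, noting that $\log(e/\rho^{1/4})\ge\ell/4$. Since $\operatorname{Var}(g)\ge\Pr(g=0)\Pr(g=1)$, the result is
$$
\Pr(\Theta\le u)\Pr(\Theta\ge u+\lambda)\le\tfrac12\Pr(u<\Theta<u+\lambda). \tag{B.4}
$$

Let $\theta_0$ be a median of $\Theta$, and let $Q=|\Theta-\theta_0|$. For $y\ge0$, use (B.4) with $u=\theta_0+y$ and with $u=\theta_0-y-\lambda$. In each case one factor on the left is at least $1/2$. Adding the two inequalities gives $\Pr(Q\ge y+\lambda)\le\Pr(y<Q<y+\lambda)$, and so
$$
\Pr(Q\ge y+\lambda)\le\tfrac12\Pr(Q>y).
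$$
Hence $\Pr(Q\ge k\lambda)\le2^{1-k}\Pr(Q\ge\lambda)$ for integers $k\ge1$. Also $\Pr(Q\ge\lambda)\le\min(1,\mathbb EQ^2/\lambda^2)$. Summing over the intervals $[k\lambda,(k+1)\lambda)$ gives
$$
\mathbb EQ^2\le C\lambda^2,\qquad \mathbb EQ^4\le C\lambda^2\,\mathbb EQ^2 ,
$$
where $C$ denotes an absolute constant that may change between lines.

Since $\theta_0$ is a median, $\sin^2\theta_0\le2v$. Moreover,
$$
Q\le\max(\Theta,\theta_0)\le(\pi/2)\max(\sqrt V,\sin\theta_0),
$$
so $\mathbb EQ^2\le Cv$. Because $|V-\sin^2\theta_0|\le Q(2\sin\theta_0+Q)$,
$$
\operatorname{Var}(V)\le8\sin^2\theta_0\,\mathbb EQ^2+2\,\mathbb EQ^4\le C\lambda^2v .
$$
Replacing $\Theta$ by $\pi/2-\Theta$ gives the same bound with $1-v$ in place of $v$. Thus $\operatorname{Var}(V)\le C\lambda^2v(1-v)$, which is the first assertion.

For the second assertion, let $h(w)=\mathbb E(V\mid W_j=w)$. This function is $C_0$-Lipschitz and has $h(1)-h(0)=\rho_{js}$. At one endpoint it differs from its mean $v$ by at least $\rho_{js}/2$. It therefore differs from $v$ by at least $\rho_{js}/4$ on an interval of length $\rho_{js}/(4C_0)$. It follows that
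$$
\operatorname{Var}(V)\ge\operatorname{Var}\{h(W_j)\}\ge\rho_{js}^3/(64C_0).
$$

*Part (b).* By (B.2), $\sum_j\rho_{js}\le C_0$. Under the stated symmetry, the $n$ terms are equal.

*Part (c).* Apply the Efron–Stein inequality to the independent groups, and Lemma 3 within each group $\mathcal G$. By (B.2),
$$
\operatorname{Var}(V)\le\frac{\sum_{\mathcal G}\mathbb E(\sum_{j\in\mathcal G}\partial_jV)^2}{4(n_0+1)}
\le\frac{\mathbb E(\sum_j\partial_jV)^2}{4(n_0+1)}
\le\frac{C_0^2\,\mathbb E\{V(1-V)\}}{n_0+1}.
$$
Finally, $\mathbb E\{V(1-V)\}\le v(1-v)$. ∎

## Appendix C. Proof of Theorem 4

The upper bounds follow from Theorems 2 and 3. For the lower bounds, take the $U_j$ to be standard logistic with distribution function $F$. Their density satisfies
$$
f(u)\ge e^{-|u|}/4\ge0.07\,e^{-u^2/5},
$$
so (C3) holds.

For any selection rule, all potential outcomes in a cluster can be set equal to one Bernoulli variable independent of $(U,b)$. Estimating $\mu_\delta$ is then the estimation of a Bernoulli mean, so the risk is at least a constant times $M^{-1/2}$. It remains to obtain the second term of each rate.

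### C.1. Two indistinguishable models

Fix the selection rule, and define
$$
\Omega=\mathbb E\{e^{\delta b-\delta^2/2}\mid A,U\}.
$$
Let $m(A)$ be the smallest conditional median of $\Omega$ given $A$, and put $\Lambda=\mathbb E|\Omega-m(A)|$.

**Lemma 4.** *There are two distributions of potential outcomes satisfying (C1) that give the same observed data distribution and whose values of $\mu_\delta$ differ by $\Lambda$.*

*Proof.* Let $g(A,U)$ be the sign of $\Omega-m(A)$. Where $\Omega=m(A)$, give $g$ a value in $[-1,1]$, depending on $A$, such that $\mathbb E(g\mid A)=0$. This is possible because $m(A)$ is a median. Put $g(a,U)=0$ when $\Pr(A=a\mid U)=0$.

With an independent uniform variable $\xi$, define for every $j$
$$
Y_j^\pm(a)=I[\xi\le\{1\pm g(a,U)\}/2].
$$
In both models, given $A$, the observed outcomes all equal one fair coin toss. The observed data distributions are therefore identical.

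By (C1) and a change of measure in $b$, we have $\mu_\delta=\mathbb E(\overline Ye^{\delta b-\delta^2/2})$. Hence
$$
\mu_\delta^+-\mu_\delta^-=\mathbb E(\Omega g)=\mathbb E[\{\Omega-m(A)\}g]=\Lambda. \qquad\blacksquare
$$

Every estimator therefore has risk at least $\Lambda/2$ in one of the two models, whatever the value of $M$.

In both constructions below, $T_n$ has a density. On the event $S=n$,
$$
\Omega=\psi(T_n),\qquad \psi(t)=\mathbb E(e^{\delta b-\delta^2/2}\mid b\ge t)=\frac{\Phi(\delta-t)}{\Phi(-t)} .
$$
For $\delta\ne0$, the derivative
$$
\psi'(t)=\frac{\phi(t)}{\Phi(-t)}\{\psi(t)-e^{\delta t-\delta^2/2}\}
$$
never vanishes. Thus $\Lambda>0$ in each instance. It suffices to prove the bounds for large values of the size parameter, since the finitely many remaining values can be absorbed in the constant.

### C.2. Interchangeable individuals

Take $\Gamma_j(x)=I(x_j\ge0)$. Given $(A,U)$, the intercept lies between the order statistics $U_{(S)}$ and $U_{(S+1)}$, where $U_{(0)}=-\infty$ and $U_{(n+1)}=\infty$. Therefore $\Omega=\exp(\delta\tilde b-\delta^2/2)$ for some $\tilde b$ in this interval.

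By symmetry, $m(A)$ depends only on $S$. Write $m(A)=\exp\{\delta t(S)-\delta^2/2\}$.

For $|t|\le1$, the binomial probabilities satisfy $\Pr(S=s\mid b=t)\le Cn^{-1/2}$. Summing over $s$ gives
$$
\Pr\{|b|\le1,\ |b-t(S)|\le2\epsilon\}\le4C\epsilon(n+1)n^{-1/2}.
$$
Choose $\epsilon=cn^{-1/2}\le1$, with $c>0$ small enough that the right side is at most $0.2$.

If each of $[b-\epsilon,b]$ and $(b,b+\epsilon]$ contains some $U_j$, then $|\tilde b-b|\le\epsilon$. The logistic density exceeds $0.1$ on $[-2,2]$, so
$$
\Pr(|b|\le1,\ |\tilde b-b|>\epsilon)\le2(1-\epsilon/10)^n\longrightarrow0 .
$$
Since $\Pr(|b|\le1)>0.68$, for large $n$ there is probability at least $0.4$ that $|\tilde b|\le2$ and $|\tilde b-t(S)|\ge\epsilon$. On this event, $|\Omega-m(A)|\ge c_\delta\epsilon$. Hence $\Lambda\ge c'_\delta n^{-1/2}$, which proves the lower bound for $\mathcal P_n^{\rm sym}$.

### C.3. Bounded individual power

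This construction adapts the tribes function of Ben-Or and Linial (1990). Let $k\ge1$ be the smallest integer with $k2^k\ge C_0/\rho_0$. Then
$$
k2^k\le4C_0/\rho_0\le n,\qquad k\le C\log(e/\rho_0).
$$
Form $2^k$ disjoint blocks of $k$ individuals. Treat individual $j$ if $x_j\ge0$, and treat everyone if all members of some block have nonnegative inclination. This rule satisfies (C2) and (C4).

The $k2^k$ block members have equal power at each level, so by (B.2) each has $\rho_{js}\le C_0/(k2^k)\le\rho_0$. An individual outside the blocks can be decisive for level $s$ only if exactly $s-1$ others have nonnegative inclination. The probability of this is that individual's power under the rule of Appendix C.2. By Theorem 2(b), it is at most $C_0/n\le\rho_0$. The model thus belongs to $\mathcal P_n(\rho_0)$.

Here $T_n$ is the minimum, over blocks, of the largest resistance in the block. Therefore, as $k\to\infty$,
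$$
\Pr(kT_n>z)=\{1-F(z/k)^k\}^{2^k}\longrightarrow\exp(-e^{z/2}).
$$
For large $k$, the two events
$$
\{b\ge1,\ -2\le kT_n\le-1\}\quad\text{and}\quad\{b\ge1,\ 1\le kT_n\le2\}
$$
have probabilities bounded away from zero. On both events everyone is treated, so $m(A)$ takes the same value and $\Omega=\psi(T_n)$.

Since $\psi'(0)\ne0$, the values of $\Omega$ on the two events are separated by at least $c_\delta/k$. Throughout at least one of the events, $|\Omega-m(A)|\ge c_\delta/(2k)$. Thus $\Lambda$ is at least a constant times $1/k$, and hence at least a constant times $1/\log(e/\rho_0)$. The contribution of the event $S=n$ to $\Lambda$ depends on $k$ and not on $n$, so the constant is uniform in $n$. Lemma 4 completes the proof. ∎
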